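\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The value function of penalized quantum gate synthesis\\ is NP-hard under randomized reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-plus methods solve the optimal gate synthesis problem on $SU(n)$, $n=2^q$, at a cost which is polynomial in $n$ but exponential in the number of time steps. Pruning slows this growth down. One would like to know whether a better pruning rule, or a different method, could make the total cost polynomial.

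We show that this is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for the standard system driven by one- and two-qubit Hamiltonians, with the target given as a full $n\times n$ matrix. Fix $\delta>0$ and $1/2<\beta<1$. Let the terminal cost be $\lambda$ times the squared normalized Frobenius error, where $n^{\delta}\le\lambda\le n^{2-\delta}$. Then approximating the value function within a factor $1+2^{-q^\beta}$ is NP-hard under randomized reductions. The same holds for the geodesic distance of Nielsen's Riemannian metric with penalty $\lambda^2$, which includes the usual penalty $4^q$. At any fixed rational tolerance in $(0,\sqrt2)$ for the same norm, the least control cost and the least number of two-qubit gates (without ancillas) are NP-hard, in the same sense, to approximate within a factor $2^{q^\beta}$. The hard instances are built in the convex hull of the unitary group and moved to the group by a random dilation. Exact synthesis is not covered.
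\end{abstract}

\section{INTRODUCTION}

Dynamic programming turns an optimal control problem into a Hamilton--Jacobi--Bellman equation for its value function. Solving this equation on a grid takes a time exponential in the dimension of the state. The max-plus method of McEneaney~\cite{McE07} needs no grid. It stores the value function as an infimum of simple basis functions, each of which is propagated at a cost polynomial in the dimension. The price, known as the \emph{curse of complexity}, is that every time step multiplies the number of basis functions.

Sridharan, Gu, James and McEneaney~\cite{SGJM10} applied this method to the synthesis of quantum gates, in the geometric formulation of Nielsen, Dowling, Gu and Doherty~\cite{NDGD06a,NDGD06b}. The state space is $SU(n)$ with $n=2^q$, the terminal constraint is replaced by a Frobenius penalty, and the basis functions are affine. Gaubert, Qu and Sridharan~\cite{GQS14} proved that the score by which a basis function is ranked for pruning, taken over $U(n)$, does not change when $U(n)$ is replaced by its convex hull. They computed it by a bundle method. A single pruning step is therefore tractable. The question behind these works remains: can the value function be computed in a time polynomial in the dimension, the horizon and the inverse accuracy together?

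Several negative results are related to this question. The estimates of~\cite{GMQ11} bound the number of basis functions from below, and so concern one particular representation. Dowling and Nielsen~\cite{DN08} ruled out efficient algorithms for the Riemannian distances of this theory, assuming that good pseudorandom generators exist. Circuit optimization is hard when the input is itself a circuit (see~\cite{KPP26}), but this does not exclude a running time polynomial in $2^q$. With the whole matrix as input, the problem is an analogue of the minimum circuit size problem for truth tables. There, NP-hardness under randomized reductions was proved for multi-output functions by Ilango, Loff and Oliveira~\cite{ILO20} and for partial functions by Hirahara~\cite{Hir22}. Quantum versions were introduced in~\cite{CCZZ22}. The size of Nielsen's distance at a typical point is studied in~\cite{Bro23,Fan26}. To our knowledge, neither this distance nor the value function was known to be NP-hard.

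In this paper we prove that both are NP-hard under randomized reductions (Theorems~\ref{th-value} and~\ref{th-riem}). This holds for penalty parameters $n^\delta\le\lambda\le n^{2-\delta}$ and for a relative error $2^{-q^\beta}$, $1/2<\beta<1$, which is larger than every inverse power of $n$. At a fixed Frobenius tolerance, the least cost and the least ancilla-free gate count are hard to approximate even within a factor $2^{q^\beta}$ (Theorem~\ref{th-tol}). There is only one control system for each $q$, and the instance is encoded entirely in the state. Hence no amount of precomputation helps, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

The proof uses the convexification of~\cite{GQS14} in the opposite direction. As an infimum of affine functions, the value function extends to the convex hull of the group. Near the origin of this hull we are free to add many unitary matrices together, one for each way of satisfying a constraint. A random dilation then turns the sum into a unitary matrix which looks the same to all cheap controls.

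The closest earlier argument is Hirahara's~\cite{Hir22}. We borrow from it the idea of attaching a random key to each value of each variable of a constraint system, so that a short description can know only a few keys, and the idea of filling what is unspecified with noise. His reduction hides the target by secret sharing, and for truth tables its gap is polylogarithmic in the input length. This does not suffice here, because counting arbitrary measurable controls costs us a factor $2^{O(\sqrt q\log q)}$. We replace secret sharing by linear superposition. Unitarity limits what can be gained on any single constraint, and the resulting gap is almost polynomial.

Section~\ref{sec-pb} describes the problems and the known results that we use. Section~\ref{sec-hull} constructs the hard instances in the convex hull, and Section~\ref{sec-back} transfers them to $SU(n)$. The theorems are proved in Section~\ref{sec-main}, and Section~\ref{sec-cons} returns to max-plus methods.

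We use the following notation. For square matrices of any size, $\tau$ is the trace divided by the size, and
\[
\ip XY=\operatorname{Re}\tau(X^*Y),\qquad \|X\|=\ip XX^{1/2}.
\]
Thus unitary matrices have norm $1$. The spectral norm is $\|X\|_\op$. Its unit ball $B(n)$ is the convex hull of $U(n)$. A \emph{Pauli string} is a tensor product of Pauli matrices and $2\times2$ identities, and its \emph{weight} is the number of factors other than the identity. The Pauli strings are orthonormal. We write $\cH$ for the space of traceless Hermitian $n\times n$ matrices, and $\cH_2$ for the real span of the strings of weight $1$ or $2$. The symbol $\E_x$ denotes the average over an index $x$.

\section{THE OPTIMAL GATE SYNTHESIS PROBLEM}\label{sec-pb}

\subsection{Problem class}

Consider on $SU(n)$, $n=2^q$, the system
\begin{equation}\label{e-dyn}
\dot P(t)=-iH(t)P(t),\qquad P(0)=I,\qquad H(t)\in\cH_2 .
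\end{equation}
The \emph{cost} $C(P)$ is the infimum of $\int_0^1\|H(t)\|\,dt$ over the controls for which $P(1)=P$. A \emph{gate} is an element of $SU(4)$ acting on two of the $q$ qubits, and $G(P)$ is the least number of gates whose product is $P$. Every special unitary matrix has a traceless logarithm of spectral norm at most $2\pi$. Hence
\[
C(P)\le 2\pi G(P).
\]

The \emph{value function} with penalty $\lambda$ is
\begin{equation}\label{e-V}
V_\lambda(U)=\inf_{P\in SU(n)}\big\{C(P)+\lambda\|P-U\|^2\big\}
=2\lambda+\inf_{P\in SU(n)}\big\{C(P)-2\lambda\ip PU\big\}.
\end{equation}
Since $C(P^*)=C(P)$, this is the optimal cost of steering the initial state $U$ with terminal cost $\lambda\|\cdot-I\|^2$. If the controls are bounded by $\|H\|\le1$, any horizon $T>4\lambda$ gives the same value. The choice $\lambda=n/2$ gives the basis functions of~\cite{GQS14}, whose slopes are unitary for the unnormalized trace.

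\emph{Nielsen's distance} $d_\lambda(U)$ from $I$ to $U$ is defined like $C(U)$, except that every $H\in\cH$ is allowed and is measured by
\[
\|H\|_\lambda^2=\|H_2\|^2+\lambda^2\|H-H_2\|^2 ,
\]
where $H_2$ is the orthogonal projection of $H$ on $\cH_2$. The usual penalty $\lambda^2=4^q$ (see~\cite{NDGD06b,DN08}) corresponds to $\lambda=n$. For $\lambda=1$ the metric is bi-invariant, and
\[
d_1(U)=\min\{\|H\|:\ H\in\cH,\ e^{-iH}=U\}\le2\pi .
\]

Finally, for a tolerance $\varepsilon>0$ we set
\[
C_\varepsilon(U)=\inf\{C(P):\|P-U\|\le\varepsilon\},\qquad
G_\varepsilon(U)=\min\{G(P):\|P-U\|\le\varepsilon\}.
\]

\subsection{Computational model}\label{ss-model}

The input is a matrix $U\in SU(n)$ with entries in $\mathbb Q(i)$, written out in full. We say that a function $\Phi$ is \emph{NP-hard to approximate within a factor $\alpha$ under randomized reductions} if the following holds. A randomized polynomial-time algorithm maps a 3-CNF formula of size $N$ to an input $U$ and a rational number $\theta$ such that, with probability $1-o(1)$,
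\[
\Phi(U)<\theta/\alpha\ \text{ if the formula is satisfiable},\qquad
\Phi(U)>\alpha\theta\ \text{ otherwise}.
\]
A polynomial-time $\alpha$-approximation of $\Phi$ then implies $\mathrm{NP}\subseteq\mathrm{BPP}$. Throughout, $N$ is large and all asymptotic notation refers to $N\to\infty$.

We describe the reductions with exact Haar unitaries and exact arithmetic. The output is needed only to precision $1/n$, so this is harmless. Indeed, a Haar unitary is the polar factor of a Gaussian matrix, whose condition number is $n^{O(1)}$ outside an event of probability $n^{-2}$. The other operations can also be carried out to inverse polynomial precision in polynomial time. To round the result to a rational point of $SU(n)$, factor it into $O(n^2)$ Givens rotations and round each to a rational point of $SU(2)=S^3$.

\subsection{Known results}

\begin{fact}[Dinur, Fischer, Kindler, Raz and Safra~\cite{DFKRS11}]\label{f-pcp}
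For every $\gamma\in(0,1)$ there are an integer $D$ and a polynomial-time map with the following properties. It sends a 3-CNF formula of size $N$ to a system of constraints, each involving at most $D$ variables, over an alphabet $\Sigma$ with $\log|\Sigma|=\Theta(\log^\gamma N)$. If the formula is satisfiable, so is the system. Otherwise no assignment satisfies more than a fraction $2/|\Sigma|$ of the constraints.
\end{fact}

\begin{fact}[see~\cite{MM13}]\label{f-conc}
There is an absolute constant $c_0$ with the following property. If $W$ is Haar distributed in $U(w)$ and $\psi:U(w)\to\mathbb R$ is $L$-Lipschitz for $\|\cdot\|$, then
\[
\E\exp\big(\psi(W)-\E\psi(W)\big)\le\exp(c_0L^2/w^2).
\]
Consequently $|\psi(W)-\E\psi(W)|\ge x$ has probability at most $2\exp(-x^2w^2/(4c_0L^2))$.
\end{fact}

\begin{fact}[Barenco et al.~{\cite[Sections 7 and 8]{Bar95}}]\label{f-gates}
Consider the operator which applies a given unitary to $j$ of the $q$ qubits when some of the other qubits have prescribed values, and does nothing otherwise. Up to a global phase, it is a product of $O(q^34^j)$ gates. No ancilla is needed.
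\end{fact}

\subsection{Size of the reachable set}

Covering the reachable set of a time-dependent local Hamiltonian is a standard device~\cite{NDGD06a,PQSV11}. We need a bound whose logarithm is linear in the cost.

\begin{lemma}\label{l-net}
There is $\Gamma=2^{O(\sqrt q\log q)}$ such that, for $1\le L\le n^2$, the set $\{P:C(P)\le L\}$ contains a $1/n$-net for the spectral norm with at most $e^{\Gamma L}$ elements.
\end{lemma}

\begin{proof}
Put $s=\lceil\sqrt q\rceil$, $h=n^{-4/s}$, $\xi=hn^{-4}$ and $M=\lceil4qL/h\rceil$. Since $\dim\cH_2\le9q^2$, we have $\|H\|_\op\le3q\|H\|$ on $\cH_2$. So every $P$ with $C(P)\le L$ is a product of $M$ unitaries, each produced by a control with $\int\|H\|_\op\le h$.

Truncate the Dyson series of such a factor at order $s$. The error is at most $h^{s+1}=\xi$. The truncation has spectral norm at most $2$. It lies in the complex span of the Pauli strings of weight at most $2s$, whose real dimension is at most $d=2(3q+1)^{2s}$. The possible factors are thus covered by $(5/\xi)^d$ sets of diameter $4\xi$. Their products are covered by $(5/\xi)^{dM}$ sets of diameter $4M\xi\le20qLn^{-4}\le1/n$. It remains to note that $dM\log(5/\xi)\le L\,2^{O(\sqrt q\log q)}$.
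\end{proof}

\section{HARD INSTANCES IN THE CONVEXIFIED GROUP}\label{sec-hull}

In this section we construct a matrix $A$ which correlates with a cheap unitary exactly when a given formula is satisfiable. A small multiple of $A$ will be our point of $B(n)$. The conclusion is Proposition~\ref{p-key}. We fix
\[
\gamma\in(1/2,1),\qquad \delta\in(0,1),\qquad\text{an integer }r\ge1,
\]
and implied constants may depend on them.

\subsection{Construction}

\emph{Constraints.} Apply Fact~\ref{f-pcp}. After adding dummy variables, each constraint $e$ involves exactly $D$ distinct variables $v_1(e),\dots,v_D(e)$. After repeating some constraints once, their number $m$ is a power of two. In the unsatisfiable case, no assignment now satisfies more than a fraction $4/|\Sigma|$ of them. Let $S_e\subseteq\Sigma^D$ be the set of tuples satisfying $e$.

Put $k=D+2$. Give each constraint $e$ two \emph{private} variables $v_{k-1}(e)$ and $v_k(e)$ with alphabet $S_e$. For $a\in S_e$, set $a_{k-1}=a_k=a$. For any variable $v$, let $\Sigma_v$ be its alphabet and $d_v\ge1$ the number of constraints containing it. Thus $\sum_vd_v=km$.

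\emph{Parameters.} Take $q=\lceil c_1\log_2N\rceil$, with the constant $c_1$ so large that $m\le n^{\delta/4}$. Set
\begin{equation}\label{e-par}
K=|\Sigma|^D,\qquad g=|\Sigma|^{1/(6D+18)},\qquad \kappa=2^{r+2}K .
\end{equation}
These three numbers are $2^{\Theta(q^\gamma)}$. Hence they are $n^{o(1)}$, and since $\gamma>1/2$ we have $q\Gamma=g^{o(1)}$.

Let a budget $\Lambda\in[n^\delta,n^{2-\delta}]$ be given, and let $b$ be the largest integer such that $gq^5m4^b\le\Lambda$. Then
\begin{equation}\label{e-b}
m4^b>\frac{\Lambda}{4gq^5},\qquad 4^b\ge n^{\delta/2}.
\end{equation}

\emph{Keys.} The \emph{key register} has $b+\lceil\log_4m\rceil\le(1-\delta/2)q$ qubits. For a variable $v$, put $b_v=b+\lceil\log_4d_v\rceil$ and $w_v=2^{b_v}$, so that
\[
d_v4^b\le w_v^2\le4d_v4^b .
\]
A \emph{family} $f$ consists of a matrix $f_{v,a}\in U(w_v)$ for each $v$ and each $a\in\Sigma_v$. This matrix acts on the first $b_v$ qubits of the key register. The family is \emph{regular} if
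\[
|\tau(f_{v,a}^*f_{v,a'})|\le K^{-2}\qquad\text{for all $v$ and all $a\ne a'$}.
\]
The reduction draws the $f_{v,a}$ independently from the Haar measures. Each of the above traces then has mean square $w_v^{-2}\le4^{-b}$, and there are at most $kmK^2$ of them. So $f$ is regular with probability at least $1-kmK^64^{-b}=1-o(1)$.

\emph{Twirls.} Following Ambainis and Smith~\cite{AS04}, we use a short list $\cT$ of Pauli strings on the key register such that
\begin{equation}\label{e-twirl}
\big\|\E_{u\in\cT}\,u^*Yu-\tau(Y)I\big\|\le K^{-4}\|Y\|\qquad\text{for all }Y .
\end{equation}
Let $|\cT|$ be the least power of two above $4qK^8$, and draw the strings independently and uniformly. Every string other than $I$ is an eigenvector of $Y\mapsto\E_u u^*Yu$, and its eigenvalue is a mean of $|\cT|$ independent signs. By Hoeffding's inequality, \eqref{e-twirl} fails with probability at most $2\cdot4^qe^{-2q}=o(1)$. From now on $\cT$ is fixed and satisfies~\eqref{e-twirl}.

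\emph{The matrix.} For $a\in S_e$ and $u=(u_1,\dots,u_k)\in\cT^k$, and with $v_i=v_i(e)$, define
\[
F_{e,a}[f](u)=f_{v_1,a_1}u_1\,f_{v_2,a_2}u_2\cdots f_{v_k,a_k}u_k,\qquad
F_e[f]=\sum_{a\in S_e}F_{e,a}[f].
\]
Divide the qubits into $r$ leading qubits, one flag qubit, a register holding $(e,u)$, the key register, and idle qubits. There is enough room, because $(e,u)$ takes at most $\delta q/4+o(q)$ qubits. Set
\[
A[f]=2^{r+2}\;|1\cdots1\rangle\langle1\cdots1|\otimes|0\rangle\langle1|\otimes\Big(\bigoplus_{e,u}F_e[f](u)\Big)\otimes I .
\]
Then $\|A[f]\|_\op\le\kappa$, and $A[f]$ vanishes outside its last $2^{-r}n$ rows and columns.

For matrix-valued functions on $\cT^k$, write $(h,h')=\E_u\ip{h(u)}{h'(u)}$. Given a unitary $P$, let $h_e(u)$ be the average, over the values of the idle qubits, of the blocks of $P$ which occupy the positions of $F_e[f](u)$ in $A[f]$. Blocks of a unitary matrix are contractions. Therefore
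\begin{equation}\label{e-blocks}
\ip P{A[f]}=2\,\E_e\,(h_e,F_e[f]),\qquad (h_e,h_e)\le1\ \text{ for every }e .
\end{equation}
It will be essential that the last bound holds for each $e$ separately.

\begin{lemma}\label{l-overlap}
For two families $f,f'$, put $Q_v(a,a')=\tau\big((f'_{v,a'})^*f_{v,a}\big)$. Then for all $a,a'\in S_e$,
\[
\Big|\big(F_{e,a}[f],F_{e,a'}[f']\big)-\operatorname{Re}\prod_{i=1}^kQ_{v_i}(a_i,a'_i)\Big|\le kK^{-4}.
\]
\end{lemma}

\begin{proof}
Let $\Psi_i(Y)=\E_{u\in\cT}\,u^*(f'_{v_i,a_i'})^*Yf_{v_i,a_i}u$. The inner product equals $\operatorname{Re}\tau(\Psi_k\circ\dots\circ\Psi_1(I))$. Each $\Psi_i$ is a contraction for $\|\cdot\|$. By~\eqref{e-twirl}, $\Psi_i(I)$ is within $K^{-4}$ of $Q_{v_i}(a_i,a_i')I$. As $|Q_{v_i}|\le1$, the claim follows by induction on the number of factors.
\end{proof}

\subsection{The satisfiable case}

\begin{lemma}\label{l-yes}
Suppose that the formula is satisfiable and that $f$ is regular. Then there is $P\in SU(n)$, equal to the identity on the first $(1-2^{-r})n$ coordinates, with $G(P)\le\Lambda/g$ and $\ip P{A[f]}\ge1$.
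\end{lemma}

\begin{proof}
Fix a satisfying assignment, and let $a(e)\in S_e$ be its restriction to $e$. Put $P_0=\bigoplus_{e,u}F_{e,a(e)}[f](u)$, and let $P_1$ apply $P_0$ when the flag is $0$. Let $R$ apply $|0\rangle\langle1|-|1\rangle\langle0|$ to the flag when all the leading qubits are $1$. Set $P=P_1RP_1^*$. When all the leading qubits are $1$, this operator acts as $|0\rangle\langle1|\otimes P_0-|1\rangle\langle0|\otimes P_0^*$. Otherwise it acts as the identity.

Thus $h_e=F_{e,a(e)}[f]$. If $a\ne a(e)$, regularity bounds the factor of a private variable in Lemma~\ref{l-overlap} by $K^{-2}$. Hence
\[
(h_e,F_e[f])\ge1-K(K^{-2}+kK^{-4})\ge\tfrac12 ,
\]
and $\ip P{A[f]}\ge1$ by~\eqref{e-blocks}.

We now count gates with Fact~\ref{f-gates}. The operator $P_1$ is a product of $k$ twirl layers and $k$ key layers. A twirl layer consists of at most $q|\cT|$ controlled one-qubit operations, so it costs $O(q^4|\cT|)$ gates.

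In the $i$th key layer, the matrix to be applied depends on $e$ only through the variable $v_i(e)$. Conjugate by a permutation of the values of $e$ which makes every set $\{e:v_i(e)=v\}$ an interval. This costs $O(q^3m^2)$ gates. An interval is a disjoint union of at most $2q$ dyadic intervals, and a dyadic interval is described by prescribing some bits. So the key of $v$ costs $O(q^4w_v^2)$ gates.

Since $\sum_vw_v^2\le4km4^b$ and $m,|\cT|\le4^b$, the operator $P_1$ is, up to a phase, a product of $O(q^4m4^b)$ gates. The phase cancels in $P$. The matrix $R$ is a fixed element of $SU(2^{r+1})$, so $G(R)=O(1)$. Therefore $G(P)\le q^5m4^b\le\Lambda/g$.
\end{proof}

\subsection{The unsatisfiable case}

The first lemma is a variant of the Johnson bound from list decoding.

\begin{lemma}\label{l-list}
Let $e$ be a constraint, let $(h,h)\le1$, and write $c(f)=(h,F_e[f])$. There is a list $\cL$ of at most $2K^4$ regular families such that every regular $f$ with $c(f)\ge1/K$ satisfies
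\[
c(f)^2\le2\,(F_e[f],F_e[f'])\qquad\text{for some }f'\in\cL .
\]
\end{lemma}

\begin{proof}
Start with the empty list. Call a regular family $f$ a candidate if $c(f)\ge1/K$ and $(F_e[f],F_e[f'])\le c(f)^2/2$ for all $f'$ already listed. The candidates form a compact set. While it is not empty, append a candidate which maximizes $c$.

Suppose that $f^1,\dots,f^l$ have been listed, with values $c_1\ge\dots\ge c_l\ge1/K$. For $i<j$ we have $(F_e[f^i],F_e[f^j])\le c_ic_j/2$. Also $(F_e[f^i],F_e[f^i])\le K^2$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_ic_i\Big)^2\le\sum_{i,j}(F_e[f^i],F_e[f^j])\le lK^2+\frac12\Big(\sum_ic_i\Big)^2 .
\]
Hence $l^2/K^2\le2lK^2$, that is, $l\le2K^4$. So the process stops, and at that point no candidate is left.
\end{proof}

\begin{lemma}\label{l-decode}
Suppose that the formula is unsatisfiable, and let $P$ be unitary. There are orthogonal projections $\Pi_v$ of $M_{w_v}(\mathbb C)$, of complex rank at most $2d_vK^5$ and not depending on $f$, such that every regular family $f$ satisfies
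\[
\ip P{A[f]}\le\frac5{g^3}\Big(1+\frac1m\sum_vd_v\sum_{a\in\Sigma_v}\|\Pi_vf_{v,a}\|^2\Big).
\]
\end{lemma}

\begin{proof}
Let $\cL_e$ be the list given by Lemma~\ref{l-list} for $h_e$. Let $\Pi_v$ project on the span of the matrices $f'_{v,a'}$, where $a'\in\Sigma_v$, $f'\in\cL_e$ and $e$ contains $v$. Its rank is as stated.

Fix a regular $f$, and set
\[
p_v(a)=\|\Pi_vf_{v,a}\|^2,\qquad \mu_v=\sum_{a\in\Sigma_v}p_v(a),\qquad s_e=2\sum_{i=1}^k\mu_{v_i(e)} .
\]
Give each non-private variable $v$, independently, the value $a$ with probability $p_v(a)/\mu_v$ (an arbitrary value if $\mu_v=0$). Let $\sigma_e$ be the probability that $e$ is satisfied. Since the formula is unsatisfiable,
\begin{equation}\label{e-sound}
\E_e\sigma_e\le4/|\Sigma|=4g^{-6(D+3)} .
\end{equation}

Let $f'\in\cL_e$, and let $v$ be a variable of $e$. Since $f'$ is regular, the Gram matrix of $(f'_{v,a'})_{a'}$ has spectral norm at most $2$. These matrices lie in the range of $\Pi_v$. So, in the notation of Lemma~\ref{l-overlap},
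\begin{equation}\label{e-bessel}
\sum_{a'\in\Sigma_v}|Q_v(a,a')|^2\le2p_v(a).
\end{equation}
We bound the quantity
\[
\Omega=\sum_{a,a'\in S_e}\ \prod_{i=1}^k|Q_{v_i}(a_i,a_i')|
\]
in two ways. Recall that all the factors are at most $1$. Keeping only the two private factors and using~\eqref{e-bessel}, we get
\begin{equation}\label{e-one}
\Omega\le\frac12\sum_{a,a'\in S_e}\big(|Q_{v_{k-1}}(a,a')|^2+|Q_{v_k}(a,a')|^2\big)\le\mu_{v_{k-1}}+\mu_{v_k}\le\frac{s_e}2 .
\end{equation}
Dropping one private factor instead, the Cauchy--Schwarz inequality and~\eqref{e-bessel} give
\begin{equation}\label{e-two}
\begin{split}
\Omega^2&\le\Big(\sum_{a,a'\in S_e}|Q_{v_k}(a,a')|^2\Big)\Big(\sum_{a\in S_e}\sum_{a'\in\Sigma^D}\prod_{i=1}^D|Q_{v_i}(a_i,a_i')|^2\Big)\\
&\le2\mu_{v_k}\sum_{a\in S_e}\prod_{i=1}^D2p_{v_i}(a_i)\ \le\ s_e^{D+1}\sigma_e .
\end{split}
\end{equation}
Use~\eqref{e-one} if $s_e\ge g^6$, and~\eqref{e-two} otherwise. In both cases
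\[
\sqrt{2\Omega}\le g^{-3}s_e+\sqrt2\,g^{3(D+1)/2}\sigma_e^{1/4}.
\]
By Lemma~\ref{l-overlap}, $(F_e[f],F_e[f'])\le\Omega+kK^{-2}$. Lemma~\ref{l-list} now yields
\[
(h_e,F_e[f])\le g^{-3}s_e+\sqrt2\,g^{3(D+1)/2}\sigma_e^{1/4}+\sqrt{2k}/K ,
\]
the inequality being trivial when the left side is below $1/K$.

Average over $e$. We have $\E_es_e=\frac2m\sum_vd_v\mu_v$. By Jensen's inequality and~\eqref{e-sound}, the middle term has average at most $2g^{-3}$. The last term is $o(g^{-3})$. We conclude by~\eqref{e-blocks}.
\end{proof}

\begin{prop}\label{p-key}
Let $\Lambda\in[n^\delta,n^{2-\delta}]$, and let $A=A[f]$ for a Haar random family $f$. With probability $1-o(1)$ the following holds.
\begin{enumerate}
\item[(i)] If the formula is satisfiable, there is $P$ as in Lemma~\ref{l-yes}. In particular $G(P)\le\Lambda/g$ and $\ip PA\ge1$.
\item[(ii)] If it is not, every $P\in SU(n)$ with $C(P)\le n^2$ satisfies
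\[
\ip PA\le\frac1g\Big(1+\frac{C(P)}\Lambda\Big).
\]
\end{enumerate}
\end{prop}

\begin{proof}
The family is regular with probability $1-o(1)$, which gives (i).

For (ii), let $W$ be Haar distributed in $U(w)$, and let $\Pi$ be an orthogonal projection of $M_w(\mathbb C)$ of complex rank $l$. Let $\xi$ be a standard Gaussian vector in the range of $\Pi$, viewed as a real space of dimension $2l$. Put $x=w^2/(8c_0)$. Since $\E W=0$, Fact~\ref{f-conc} gives
\[
\E\,e^{x\|\Pi W\|^2}=\E\,e^{\sqrt{2x}\,\ip\xi W}\le\E\,e^{\|\xi\|^2/4}=2^l .
\]
For a fixed $P$, take the projections of Lemma~\ref{l-decode} and set
\[
Z_P=\sum_v\sum_{a\in\Sigma_v}w_v^2\,\|\Pi_vf_{v,a}\|^2 .
\]
The terms are independent, and their ranks add up to at most $2kmK^6$. Hence, for every $y>0$,
\[
\Pr\big[Z_P\ge8c_0(2kmK^6+y)\big]\le e^{-y}.
\]
For each $L\in\{1,2,4,\dots,n^2\}$, apply this with $y=\Gamma L+q$ to all the points of the net of Lemma~\ref{l-net}. The total probability of failure is at most $(2q+1)e^{-q}$. Suppose that no failure occurs and that $f$ is regular.

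Let $C(P)\le n^2$. Choose $L$ in the above list with $C(P)\le L\le2(1+C(P))$, and a point $P'$ of the corresponding net within $1/n$ of $P$. Since $d_v\le w_v^24^{-b}$, Lemma~\ref{l-decode} gives
\[
\ip PA\le\frac\kappa n+\frac5{g^3}\Big(1+\frac{Z_{P'}}{m4^b}\Big)\le O(g^{-3})\Big(1+\frac{\Gamma\,C(P)}{m4^b}\Big).
\]
Here we used that $K^6$, $q$ and $\Gamma$ are at most $4^b$. By~\eqref{e-b}, the right side is at most $O(g^{-2}q^5\Gamma)(1+C(P)/\Lambda)$. Finally, $q^5\Gamma=g^{o(1)}$.
\end{proof}

\section{RETURN TO THE SPECIAL UNITARY GROUP}\label{sec-back}

We now replace a point $X$ of $B(n)$ by a special unitary matrix. It is drawn from Hua's Poisson kernel at $X$~\cite{Hua63}, which reproduces holomorphic functions. The parameters $\delta$ and $r$ are as before.

\begin{lemma}\label{l-dil}
Let $X=I_{n_1}\oplus X'\in B(n)$, where $0\le n_1\le(1-2^{-r})n$ and $\|X'\|_\op\le1/2$. In time polynomial in $n$, one can draw $U\in SU(n)$ with entries in $\mathbb Q(i)$ such that, with probability $1-o(1)$,
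\[
\big|\tau\big((P^*U)^j\big)-\tau\big((P^*X)^j\big)\big|\le j\,n^{-\delta/3}
\]
for all $1\le j\le n$ and all $P$ with $C(P)\le n^{2-\delta}$.
\end{lemma}

\begin{proof}
Put $D_1=(I-X'X'^*)^{1/2}$ and $D_2=(I-X'^*X')^{1/2}$. For $W\in U(n-n_1)$, let
\[
\Phi(W)=X'+D_1W(I+X'^*W)^{-1}D_2,\qquad U_0(W)=I_{n_1}\oplus\Phi(W).
\]
The matrix $\begin{pmatrix}X'&D_1\\D_2&-X'^*\end{pmatrix}$ is unitary. If $y=(I+X'^*W)^{-1}D_2x$, it maps $(x,Wy)$ to $(\Phi(W)x,y)$. Comparing norms shows that $\Phi(W)$ is unitary. Moreover,
\[
\Phi(W)-\Phi(W')=D_1(I+WX'^*)^{-1}(W-W')(I+X'^*W')^{-1}D_2 .
\]
Therefore $\psi(W)=\tau\big((P^*U_0(W))^j\big)$ is $4j$-Lipschitz.

The function $z\mapsto\psi(zW)$ is holomorphic for $|z|<2$, and the Haar measure is invariant under multiplication by phases. By the mean value property,
\[
\E\psi(W)=\psi(0)=\tau\big((P^*X)^j\big).
\]
Apply Fact~\ref{f-conc} to the real and imaginary parts of $\psi$, with $w=n-n_1\ge2^{-r}n$. The event $|\psi(W)-\psi(0)|\ge jn^{-\delta/3}/2$ has probability at most $4\exp(-cn^{2-2\delta/3})$, for a constant $c>0$. This allows a union bound over $j\le n$ and over the $\exp(\Gamma n^{2-\delta})$ points of the net of Lemma~\ref{l-net}.

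Finally, multiply $U_0(W)$ by a phase within $2\pi/n$ of $1$ to make its determinant $1$, and round it as in Section~\ref{ss-model}. These two steps, and the passage from the net to all $P$, change the traces by $O(j/n)=o(jn^{-\delta/3})$.
\end{proof}

The value function needs only $j=1$. The higher moments serve for Nielsen's distance, through the next two lemmas. The first one is obtained by passing to the interaction picture. It shows that this distance is itself a penalized value function.

\begin{lemma}\label{l-split}
For $\lambda>1$ and $U\in SU(n)$,
\[
d_\lambda(U)^2=\inf_{P\in SU(n)}\Big\{\frac{\lambda^2}{\lambda^2-1}\,C(P)^2+\lambda^2d_1(P^*U)^2\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\nu=\lambda^2/(\lambda^2-1)$, so that $1/\nu+1/\lambda^2=1$. Then $\|H\|_\lambda^2$ is the minimum of $\nu\|H'\|^2+\lambda^2\|H''\|^2$ over the decompositions $H=H'+H''$ with $H'\in\cH_2$ and $H''\in\cH$. A squared distance is the least energy of a path on $[0,1]$. Hence $d_\lambda(U)^2$ is the infimum of
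\[
\nu\int_0^1\|H'\|^2dt+\lambda^2\int_0^1\|H''\|^2dt
\]
over the pairs of controls for which $H'+H''$ steers $I$ to $U$.

Let $U(t)$ and $P(t)$ be the trajectories of $H'+H''$ and of $H'$. Then $Y=P^*U$ solves $\dot Y=-i(P^*H''P)Y$, and $\|P^*H''P\|=\|H''\|$. For a given $H'$, the control $P^*H''P$ is arbitrary. So once the endpoint $P(1)$ is fixed, the two integrals can be minimized separately, which gives the formula.
\end{proof}

\begin{lemma}\label{l-angles}
Let $Y\in SU(n)$, $0\le\rho\le1/2$ and $n^{-2}\le\zeta\le1$. If $|\tau(Y^j)|\le\rho^j+j\zeta$ for $1\le j\le n$, then
\[
d_1(Y)^2=\frac{\pi^2}3-4\operatorname{Re}\tau(Y)+O\big(\rho^2+\sqrt\zeta\big).
\]
\end{lemma}

\begin{proof}
Let $\theta_1,\dots,\theta_n\in(-\pi,\pi]$ be the eigenangles of $Y$, and let $J=\lceil\zeta^{-1/2}\rceil\le n$. On $[-\pi,\pi]$ we have
\[
\theta^2=\frac{\pi^2}3+4\sum_{j\ge1}\frac{(-1)^j\cos j\theta}{j^2}.
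\]
Use the hypothesis for $2\le j\le J$, and $|\tau(Y^j)|\le1$ for $j>J$. This shows that $\E_l\theta_l^2$ satisfies the stated expansion. Clearly $d_1(Y)^2\ge\E_l\theta_l^2$. For the converse we must make the logarithm traceless.

Let $\Delta$ be the supremum, over arcs of the circle, of the absolute difference between the proportion of eigenvalues in the arc and its normalized length. The Erd\H{o}s--Tur\'an inequality~\cite[Chapter 2]{KN74} gives
\[
\Delta=O\Big(\frac1J+\sum_{j\le J}\frac{|\tau(Y^j)|}j\Big)=O\big(\rho+\sqrt\zeta\big).
\]
Since $\det Y=1$, we have $\sum_l\theta_l=2\pi M$ for an integer $M$. Integration by parts gives $|\E_l\theta_l|\le2\pi\Delta$, so $|M|\le n\Delta$.

Suppose $M\ge0$, the other case being symmetric. At least $n\Delta$ of the angles are at least $\pi-4\pi\Delta$. Subtract $2\pi$ from $M$ of them. The sum of the angles becomes $0$, and each modified square increases by $4\pi(\pi-\theta_l)\le16\pi^2\Delta$. Therefore $d_1(Y)^2\le\E_l\theta_l^2+16\pi^2\Delta^2$.
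\end{proof}

\section{HARDNESS OF OPTIMAL GATE SYNTHESIS}\label{sec-main}

In the first two theorems, $\lambda=\lambda(n)$ is any rational sequence computable in time polynomial in $n$. In all three proofs we set
\[
\eta=\kappa^{-3}=2^{-\Theta(q^\gamma)} .
\]
Then $\|\eta A\|_\op\le\kappa^{-2}\le1/2$, and every fixed negative power of $n$ is $o(\eta)$. We work on the events of Proposition~\ref{p-key} and Lemma~\ref{l-dil}, which hold together with probability $1-o(1)$.

\begin{theorem}\label{th-value}
Fix $0<\delta_0\le1$ and $1/2<\beta<1$, and suppose that $n^{\delta_0}\le\lambda\le n^{2-\delta_0}$. Then the value function $V_\lambda$ is NP-hard to approximate within a factor $1+2^{-q^\beta}$ under randomized reductions.
\end{theorem}

\begin{proof}
Choose $\gamma\in(1/2,\beta)$, $\delta=\delta_0/2$ and $r=1$. Take $\Lambda=\eta\lambda$, which lies in $[n^\delta,n^{2-\delta}]$. Let $U$ be given by Lemma~\ref{l-dil} for $X=\eta A$ and $n_1=0$.

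Comparison with $P=I$ shows that only the matrices with $C(P)\le4\lambda$ matter in~\eqref{e-V}. Since $4\lambda\le n^{2-\delta}$, they satisfy $\ip PU=\eta\ip PA+o(\eta)$, uniformly in $P$. Hence
\[
\frac{V_\lambda(U)}\lambda=2+\eta\inf_{C(P)\le4\lambda}\Big\{\frac{C(P)}\Lambda-2\ip PA\Big\}+o(\eta).
\]
By Proposition~\ref{p-key}, the infimum is at most $2\pi/g-2$ if the formula is satisfiable, and at least $-2/g$ otherwise. Since $\gamma<\beta$, we have $2^{-q^\beta}=o(\eta)$. So the threshold $\theta=\lambda(2-\eta)$ separates the two cases with the required margin.
\end{proof}

\begin{theorem}\label{th-riem}
Under the assumptions of Theorem~\ref{th-value}, Nielsen's distance $d_\lambda$ is NP-hard to approximate within a factor $1+2^{-q^\beta}$ under randomized reductions. This applies in particular to the penalty $\lambda^2=4^q$.
\end{theorem}

\begin{proof}
Use the same construction, but with $\Lambda=\sqrt\eta\,\lambda$. Since $d_1\le2\pi$, only the matrices with $C(P)\le2\pi\lambda\le n^{2-\delta}$ matter in Lemma~\ref{l-split}. For these, Lemma~\ref{l-dil} shows that $Y=P^*U$ satisfies the hypothesis of Lemma~\ref{l-angles} with $\rho=\kappa^{-2}$ and $\zeta=n^{-\delta/3}$. As $\rho^2+\sqrt\zeta=o(\eta)$, we obtain, uniformly in $P$,
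\[
d_1(P^*U)^2=\frac{\pi^2}3-4\eta\ip PA+o(\eta).
\]
Consequently
\[
\frac{d_\lambda(U)^2}{\lambda^2}=\frac{\pi^2}3+\eta\inf_{C(P)\le2\pi\lambda}\Big\{\frac{\lambda^2}{\lambda^2-1}\,\frac{C(P)^2}{\Lambda^2}-4\ip PA\Big\}+o(\eta).
\]
If the formula is satisfiable, the infimum is at most $-4+o(1)$. Otherwise it is at least
\[
\min_{x\ge0}\Big\{x^2-\frac{4(1+x)}g\Big\}=-o(1).
\]
We take for $\theta$ a rational approximation of $\lambda(\pi^2/3-2\eta)^{1/2}$ with relative error at most $1/n$.
\end{proof}

\begin{theorem}\label{th-tol}
Fix a rational $\varepsilon\in(0,\sqrt2)$ and $1/2<\beta<1$. Then the least cost $C_\varepsilon$ and the least gate count $G_\varepsilon$ are NP-hard to approximate within a factor $2^{q^\beta}$ under randomized reductions.
\end{theorem}

\begin{proof}
Put $\varphi=1-\varepsilon^2/2\in(0,1)$, so that $\|P-U\|\le\varepsilon$ means $\ip PU\ge\varphi$. Choose $\gamma\in(\beta,1)$, $\delta=1/2$, $\Lambda=n$, and $r$ with $2^{-r}\le1-\varphi$. Let
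\[
n_1=\lfloor(\varphi-\eta/2)n\rfloor,\qquad X=(I_{n_1}\oplus0)+\eta A .
\]
Since $n_1\le(1-2^{-r})n$, this matrix has the form required by Lemma~\ref{l-dil}. Let $U$ be its dilation. For $C(P)\le n$ we have
\[
\ip PU=\ip P{I_{n_1}\oplus0}+\eta\ip PA+o(\eta).
\]
The first term is at most $n_1/n=\varphi-\eta/2+o(\eta)$, with equality for the matrix of Lemma~\ref{l-yes}.

If the formula is satisfiable, that matrix satisfies $\ip PU\ge\varphi+\eta/2-o(\eta)>\varphi$. So $G_\varepsilon(U)\le n/g$ and $C_\varepsilon(U)\le2\pi n/g$.

Otherwise, every $P$ with $C(P)\le n$ satisfies $\ip PU\le\varphi-\eta/2+2\eta/g+o(\eta)<\varphi$. So $C_\varepsilon(U)\ge n$ and $G_\varepsilon(U)\ge n/(2\pi)$.

Take $\theta=\lceil n/\sqrt g\rceil$. Since $\gamma>\beta$, we have $2^{q^\beta}=o(\sqrt g)$, and the theorem follows.
\end{proof}

\section{Consequences for max-plus methods}\label{sec-cons}

\begin{cor}\label{c-maxplus}
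Let $\lambda$ be as in Theorem~\ref{th-value}, for instance $\lambda=n/2$, and fix $c>0$. Consider the task of computing $V_\lambda(U)$ with relative error $n^{-c}$.
\begin{enumerate}
\item[(i)] No randomized polynomial-time algorithm performs it, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item[(ii)] No family of polynomial-size Boolean circuits performs it, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\item[(iii)] Under the randomized exponential time hypothesis, there is $c'>0$ such that no algorithm performs it in time $2^{\lambda^{c'}}$ times a polynomial in the input length.
\end{enumerate}
\end{cor}

\begin{proof}
We have $n^{-c}=o(2^{-q^\beta})$ for every $\beta<1$. Hence (i) and (ii) follow from Theorem~\ref{th-value}, using $\mathrm{BPP/poly}=\mathrm{P/poly}$ for (ii). For (iii), note that $\lambda\le n^2\le N^{O(1)}$. For small $c'$, such an algorithm would decide satisfiability in time $2^{O(\sqrt N)}$.
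\end{proof}

The relevant horizon is of order $\lambda$. So, under the hypothesis of (iii), any method which is polynomial in the dimension must be exponential in a power of the horizon. Under the hypothesis of (ii), the value function has no polynomial-size representation which can be evaluated efficiently to this accuracy, however long one spends on finding it. This covers pruned max-plus expansions as well as tensor formats and neural networks.

\begin{rem}
The proofs of Theorems~\ref{th-value} and~\ref{th-tol} apply when $C$ is replaced by any function $C'$ with $q^{-O(1)}C\le C'\le q^{O(1)}G$, because $g$ exceeds every power of $q$. This includes the running costs $\sqrt{v^TRv}$ whose weights lie between $q^{-O(1)}$ and $q^{O(1)}$. It also includes the corresponding switched systems, of the kind used in~\cite{SGJM10,GQS14}, in which a single one- or two-qubit Pauli string acts at any time.
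\end{rem}

\begin{rem}
The argument needs the noise added in Lemma~\ref{l-dil} to be too expensive to synthesize. It therefore says nothing about penalties $\lambda\ge n^{2-o(1)}$, nor about the exact quantities $C(U)$ and $G(U)$. We also do not know whether $V_\lambda$ or $d_\lambda$ is NP-hard to approximate within a constant factor.
\end{rem}

\begin{thebibliography}{DFKRS11}

\bibitem[AS04]{AS04} A.~Ambainis and A.~Smith. Small pseudo-random families of matrices: derandomizing approximate quantum encryption. In \emph{Proc. RANDOM}, 2004.

\bibitem[Bar95]{Bar95} A.~Barenco, C.~H. Bennett, R.~Cleve, D.~P. DiVincenzo, N.~Margolus, P.~Shor, T.~Sleator, J.~A. Smolin and H.~Weinfurter. Elementary gates for quantum computation. \emph{Phys. Rev. A}, 52:3457--3467, 1995.

\bibitem[Bro23]{Bro23} A.~R. Brown. A quantum complexity lower bound from differential geometry. \emph{Nature Physics}, 19, 2023. arXiv:2112.05724.

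\bibitem[CCZZ22]{CCZZ22} N.-H. Chia, C.-N. Chou, J.~Zhang and R.~Zhang. Quantum meets the minimum circuit size problem. In \emph{Proc. ITCS}, 2022.

\bibitem[DFKRS11]{DFKRS11} I.~Dinur, E.~Fischer, G.~Kindler, R.~Raz and S.~Safra. PCP characterizations of NP: toward a polynomially-small error-probability. \emph{Computational Complexity}, 20:413--504, 2011.

\bibitem[DN08]{DN08} M.~R. Dowling and M.~A. Nielsen. The geometry of quantum computation. \emph{Quantum Inf. Comput.}, 8:861--899, 2008.

\bibitem[Fan26]{Fan26} H.~Fang. Sharp typical distance and exponential small-ball bounds in one-step-cliff Nielsen geometry. arXiv:2609.09642, 2026.

\bibitem[GMQ11]{GMQ11} S.~Gaubert, W.~M. McEneaney and Z.~Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. In \emph{Proc. IEEE CDC--ECC}, 2011. arXiv:1109.5241.

\bibitem[GQS14]{GQS14} S.~Gaubert, Z.~Qu and S.~Sridharan. Bundle-based pruning in the max-plus curse of dimensionality free method. arXiv:1402.1436, 2014.

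\bibitem[Hir22]{Hir22} S.~Hirahara. NP-hardness of learning programs and partial MCSP. In \emph{Proc. FOCS}, 2022.

\bibitem[Hua63]{Hua63} L.~K. Hua. \emph{Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains}. Amer. Math. Soc., 1963.

\bibitem[ILO20]{ILO20} R.~Ilango, B.~Loff and I.~C. Oliveira. NP-hardness of circuit minimization for multi-output functions. In \emph{Proc. CCC}, 2020.

\bibitem[KN74]{KN74} L.~Kuipers and H.~Niederreiter. \emph{Uniform Distribution of Sequences}. Wiley, 1974.

\bibitem[KPP26]{KPP26} A.~H. Kjelstr{\o}m, J.~van de Pol and A.~Pavlogiannis. On the hardness of approximate quantum circuit membership and optimization. arXiv:2611.04381, 2026.

\bibitem[McE07]{McE07} W.~M. McEneaney. A curse-of-dimensionality-free numerical method for solution of certain HJB PDEs. \emph{SIAM J. Control Optim.}, 46:1239--1276, 2007.

\bibitem[MM13]{MM13} E.~S. Meckes and M.~W. Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.}, 18, no.~78, 2013.

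\bibitem[NDGD06a]{NDGD06a} M.~A. Nielsen, M.~R. Dowling, M.~Gu and A.~C. Doherty. Quantum computation as geometry. \emph{Science}, 311:1133--1135, 2006.

\bibitem[NDGD06b]{NDGD06b} M.~A. Nielsen, M.~R. Dowling, M.~Gu and A.~C. Doherty. Optimal control, geometry, and quantum computing. \emph{Phys. Rev. A}, 73:062323, 2006.

\bibitem[PQSV11]{PQSV11} D.~Poulin, A.~Qarry, R.~Somma and F.~Verstraete. Quantum simulation of time-dependent Hamiltonians and the convenient illusion of Hilbert space. \emph{Phys. Rev. Lett.}, 106:170501, 2011.

\bibitem[SGJM10]{SGJM10} S.~Sridharan, M.~Gu, M.~R. James and W.~M. McEneaney. Reduced-complexity numerical method for optimal gate synthesis. \emph{Phys. Rev. A}, 82:042319, 2010.

\end{thebibliography}

\end{document}
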